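# Approximating the Distance to Juntas: A Global Value Function Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-junta is a function that depends on at most $k$ features. We ask how well the distance from a black-box function to the nearest $k$-junta can be approximated with polynomially many queries. To our knowledge, the best published factor is $O(k/\log k)$, whereas the known barrier for non-adaptive algorithms lies near $\sqrt k$. We close this gap using set influence, known as the *global contrastive value function* in the theory of formal explanations. For every $\alpha$ above an absolute constant, we prove that a factor-$\alpha$ approximation takes $2^{\Theta(\sqrt k/\alpha)}$ non-adaptive queries, up to polynomial factors. The optimal factor for polynomially many non-adaptive queries is therefore $\Theta(\sqrt k/\log k)$. In contrast, *submodularity* of the value function lets an adaptive algorithm reach the factor $O(k^{1/3})$ with polynomially many queries. This gives an exponential separation between adaptive and non-adaptive tolerant junta testing. Our algorithms work for any number of classes and any product distribution.

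## 1 Introduction

Whether a function depends on only $k$ features can be tested with $O(k/\varepsilon+k\log k)$ queries, however many features it has (Fischer et al., 2004; Blais, 2009). It is much harder to measure *how far* a function is from depending on $k$ features.

**From exact to tolerant testing.** A tolerant tester must accept functions that are close to a property and reject those that are far from it (Parnas et al., 2006). For juntas and a constant additive gap, the query bound has fallen from $2^{O(k)}$ (De et al., 2019) to $2^{\tilde O(\sqrt k)}$ (Iyer et al., 2021). The latter bound also holds non-adaptively (Nadimpalli & Patel, 2024), and adaptivity lowers it to $2^{\tilde O(k^{1/3})}$ (Chen et al., 2025). None of these bounds is polynomial.

**From additive to multiplicative error.** Polynomial bounds become possible if we only separate distance $\varepsilon$ from distance $\alpha\varepsilon$. Blais et al. (2019) do so with $2^{O(k/\alpha)}\,\mathrm{poly}(k/\varepsilon)$ queries, which is polynomial for $\alpha=\Omega(k/\log k)$. Pallavoor et al. (2022) show that the factor $k^{1/2-\gamma}$ requires $2^{\Omega(k^\gamma)}$ non-adaptive queries. They have an essentially matching algorithm for the distance to monotonicity. For juntas, a quadratic gap in the factor has remained.

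**From local to global value functions.** Bassan et al. (2026) study the probability that resampling a set of features changes a prediction. At one input, this probability has no useful structure as a function of the set. Its average over inputs is monotone and, for independent features, submodular. They use this to compute minimal explanations, and do not consider property testing. We use the same averaged function to discard irrelevant dimensions and to search among feature sets. We also construct a local score whose average approximates the value function on exponentially many sets at once.

### Our Contributions

1. We give a non-adaptive factor-$\alpha$ tester with $2^{O(\sqrt k/\alpha)}\,\mathrm{poly}(k)/\varepsilon$ queries (Theorem 1). This improves the exponent from $k/\alpha$ to $\sqrt k/\alpha$.
2. We verify that the construction of Pallavoor et al. matches this exponent up to a constant (Theorem 2). This settles the non-adaptive problem: the best factor with polynomially many queries is $\Theta(\sqrt k/\log k)$.
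3. We give an adaptive tester with factor $O(k^{1/3})$ and $O(k^6/\varepsilon^2)$ queries (Theorem 3). The same task can require $2^{\Omega(k^{1/6})}$ non-adaptive queries.

The main text states the results and algorithms. The appendix proves them and identifies the origin of each borrowed tool.

## 2 Preliminaries

**Setting.** Let $f:\mathcal X_1\times\dots\times\mathcal X_n\to[c]$, where each $\mathcal X_i$ is finite. We write $(\mathbf z_S;\mathbf x_{\bar S})$ for the input that agrees with $\mathbf z$ on $S$ and with $\mathbf x$ elsewhere. Throughout, $k\ge1$ is an integer and $\varepsilon\in(0,1)$.

**Distributions.** Inputs follow a known product distribution $\mathcal D$. The classical case, in which our lower bound holds, is a Boolean function under the uniform distribution.

**Models.** An algorithm may evaluate $f$ at inputs of its choice, and its cost is the number of these queries. It is *non-adaptive* if it chooses all queries before seeing any answer.

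**Notation on the cube.** For $\omega\in\{\pm1\}^r$, let $\omega^{\oplus i}$ be $\omega$ with coordinate $i$ flipped. Put $\Delta_iw(\omega)=w(\omega)-w(\omega^{\oplus i})$. Expectations on the cube are uniform. For Fourier expansions $w=\sum_S\hat w(S)\chi_S$ and $h=\sum_S\hat h(S)\chi_S$,
$$\mathbb E\sum_i\Delta_iw\,\Delta_ih=4\sum_S|S|\,\hat w(S)\hat h(S).\tag{1}$$

## 3 Forms of Distance

**Distance to juntas.** Let $\mathrm{dist}_k(f)$ be the minimum of $\Pr_{\mathbf x\sim\mathcal D}[f(\mathbf x)\ne g(\mathbf x)]$ over all $k$-juntas $g$.

**Contrastive distance.** The global contrastive value function is
$$v(S)=\Pr_{\mathbf x,\mathbf z\sim\mathcal D}\big[f(\mathbf z_S;\mathbf x_{\bar S})\neq f(\mathbf x)\big],$$
where $\mathbf x$ and $\mathbf z$ are independent. Put $\mathrm{opt}_k(f)=\min_{|J|\le k}v(\bar J)$. The two distances are related by
$$\mathrm{dist}_k(f)\le \mathrm{opt}_k(f)\le2\,\mathrm{dist}_k(f).\tag{2}$$
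For the first inequality, fixing $\mathbf z$ gives a junta on $J$ whose distance from $f$ is $v(\bar J)$ on average. For the second, a junta on $J$ has the same value at $\mathbf x$ and at $(\mathbf z_{\bar J};\mathbf x_J)$. If $f$ differs at these two inputs, the junta errs on one of them.

## 4 A Combinatorial Optimization Task

> **Factor-$\alpha$ Junta Testing**
>
> **Input:** Query access to $f$, and parameters $k,\varepsilon,\alpha$.
>
> **Output:** With probability at least $2/3$, *accept* if $\mathrm{dist}_k(f)\le\varepsilon$ and *reject* if $\mathrm{dist}_k(f)>\alpha\varepsilon$.

Running an amplified tester at $\varepsilon,2\varepsilon,4\varepsilon,\dots$ estimates any distance of at least $\varepsilon$ within a factor $O(\alpha)$. By (2), the task is to approximate the minimum of $v$ under a cardinality constraint. We start from the following structure.

**Proposition 1** (Bassan et al., 2026, Propositions 2 and 4). *Under a product distribution, $v$ is monotone non-decreasing and submodular.*

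One way to see this is through the orthogonal Efron–Stein decomposition $F=\sum_TF_T$ of the one-hot encoding $F$ of $f$. It gives $v(S)=\sum_{T\cap S\ne\emptyset}\|F_T\|_2^2$, which is a coverage function.

Since $v(\emptyset)=0$, the function $v$ is also subadditive. A uniformly random subset $S'$ of $S$ has the same law as $S\setminus S'$, so
$$\tfrac12v(S)\le\mathbb E\,v(S')\le v(S).\tag{3}$$
The same reasoning applies when $S$ is partitioned into blocks and $S'$ is a uniformly random union of blocks.

## 5 Further Properties of the Global Value Function

We first remove the dependence on $n$. Merging a group of features into one feature preserves the product structure, and queries to the merged function are queries to $f$.

**Proposition 2.** *Assign each feature independently to a uniformly random one of $5(80k)^2$ groups. Let $f'$ be $f$ regarded as a function of the groups. Then $\mathrm{opt}_k(f')\le\mathrm{opt}_k(f)$ always, and $\mathrm{opt}_k(f')\ge\mathrm{opt}_k(f)/4$ with probability at least $0.9$.*

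Each value of $v$ is easy to estimate, but exponentially many candidate sets remain. To share queries among them, we use a local score.

**Definition 1.** Let $g:\{\pm1\}^r\to\{\pm1\}$, $w:\{\pm1\}^r\to[-1,1]$ and $\tau\ge1$. With the convention $0/0=0$, put
$$s(\omega)=\sum_i(\Delta_iw(\omega))^2,\qquad \kappa(\omega)=\sum_i\frac{(\Delta_iw(\omega))^2}{s(\omega)+s(\omega^{\oplus i})}.$$
The *local score* is $m=|w-g|+\kappa+s/\tau$. Since $\kappa\le1$, it lies in $[0,7r]$.

Here $w$ is meant to be a smoothed copy of $g$. The three terms measure the smoothing error, the size of the boundary of $w$, and the energy of $w$. Write $\mathrm{clip}$ for truncation to $[-1,1]$.

**Proposition 3.**

1. *For every $w$, we have $\mathrm{Var}(g)\le2\sqrt\tau\;\mathbb E\,m$.*
2. *Let $w=\mathrm{clip}(2u)$, where $u=\sum_S\tilde q(S)\hat g(S)\chi_S$ and the random real multipliers $\tilde q(S)$ satisfy*
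$$\tilde q(\emptyset)=1,\qquad\mathbb E\,\tilde q(S)^2\le2,\qquad|S|\;\mathbb E\,\tilde q(S)^2\le\tau.\tag{4}$$
*Then $\mathbb E\,m\le81\,\mathrm{Var}(g)$, where the expectation includes the multipliers.*

The energy alone can misjudge the variance by a factor of order $\tau$. The averaged score loses only $\sqrt\tau$. Moreover, walks of length $L$ suffice to build multipliers with $\tau\approx1+r/L^2$. Together these give a simultaneous approximation of $v$.

**Proposition 4.** *Let $L\ge0$ be an integer and $\tau=1+r/(2L+1)^2$. For each family below, a non-adaptive algorithm produces estimates $\hat v(S)$ such that, with probability at least $0.99$, every $S$ in the family satisfies*
$$\frac{v(S)}{16\sqrt\tau}-\varepsilon\;\le\;\hat v(S)\;\le\;122\,v(S)+\varepsilon.\tag{5}$$

1. *The family $\{\bar J:|J|\le k\}$, with $r=k$, using $2^{O(L+1)}k^5\log(2n)/\varepsilon$ queries.*
2. *The family of all $r$-element subsets of a given set of $N$ features, where $1\le r\le N$, using $O(N^5(3N)^{3L}/\varepsilon)$ queries.*

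## 6 Query Complexity Results

Fix $\alpha_0=84000$. We have not optimized this constant.

### 6.1 Non-Adaptive Testers

**Algorithm 1: Non-Adaptive Junta Test**

1. Replace $f$ by the grouped function of Proposition 2.
2. Apply Proposition 4(1) with $L=\lfloor\alpha_0\sqrt k/\alpha\rfloor$.
3. Accept if and only if $\hat v(\bar J)\le245\varepsilon$ for some $|J|\le k$.

**Theorem 1.** *For every $\alpha\ge\alpha_0$, Algorithm 1 is a non-adaptive factor-$\alpha$ tester with $2^{O(\sqrt k/\alpha)}\cdot O(k^5\log(2k)/\varepsilon)$ queries.*

The exponent is optimal. The next theorem adapts the construction of Pallavoor et al. (2022), and we include it to cover the whole range of $\alpha$.

**Theorem 2.** *Let $1\le\alpha\le\sqrt k/50$ and $\varepsilon=1/(25\alpha)$. Every non-adaptive factor-$\alpha$ tester needs at least $2^{\lfloor\sqrt k/(50\alpha)\rfloor-1}$ queries, even for Boolean functions on the uniform cube $\{\pm1\}^{2k}$.*

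**Corollary 1.** *The factor $O(\sqrt k/\log k)$ is achievable with $\mathrm{poly}(k/\varepsilon)$ non-adaptive queries. No factor $o(\sqrt k/\log k)$ is.*

### 6.2 Adaptive Testers

Submodularity lets an adaptive algorithm minimize $v(\bar J)+\lambda|J|$. The minimizer may contain slightly more than $k$ features. We then apply Proposition 4 only to the excess, so its loss is the square root of a much smaller number.

**Algorithm 2: Adaptive Junta Test**

1. Replace $f$ by the grouped function of Proposition 2. Set $d=\max\{1,\alpha_0k/\alpha\}$, $\lambda=\varepsilon/d$ and $L=\lfloor\alpha_0\sqrt d/\alpha\rfloor$.
2. Find a set $J$ that minimizes $v(\bar J)+\lambda|J|$ up to additive error $\varepsilon$.
3. Estimate $v(\bar J)$ to within $\varepsilon$. Reject if the estimate exceeds $(4+k/d)\varepsilon$ or if $|J|>k+3d$.
4. If $|J|\le k$, accept.
5. Apply Proposition 4(2) to the subsets of $J$ of size $r=|J|-k$. Accept if and only if one of them has $\hat v\le245\varepsilon$.

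**Theorem 3.** *For every $\alpha\ge\alpha_0$, Algorithm 2 is a factor-$\alpha$ tester with $(2k)^{O(\sqrt{k/\alpha^3})}\cdot O(k^6/\varepsilon^2)$ queries. For $\alpha>\alpha_0k^{1/3}$, it makes $O(k^6/\varepsilon^2)$ queries.*

**Corollary 2.** *For $\alpha=2\alpha_0k^{1/3}$ and $\varepsilon=1/(25\alpha)$, factor-$\alpha$ testing takes $\mathrm{poly}(k)$ adaptive queries. In contrast, it requires $2^{\Omega(k^{1/6})}$ non-adaptive queries.*

The separation of Chen et al. (2025) is between two superpolynomial bounds, $2^{\tilde O(k^{1/3})}$ and $2^{\tilde\Omega(\sqrt k)}$. In Corollary 2 the adaptive side is polynomial.

## 7 Limitations and Future Work

Our results concern queries. Both testers may end with an exhaustive search over feature sets, which takes time exponential in a power of $k$. Three questions remain open.

1. We do not determine the optimal *adaptive* factor, and we have no lower bound matching $k^{1/3}$.
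2. Our upper bounds need $\alpha\ge\alpha_0$. They do not address factors close to $1$ or arbitrary additive gaps.
3. It is unclear whether the factor $O(k^{1/3})$ can be reached in polynomial time.

## 8 Conclusion

The distance to juntas is, within a factor of two, a constrained minimum of the global contrastive value function. Averaging a local score approximates this function on all candidate sets at once, and yields the optimal non-adaptive trade-off $2^{\Theta(\sqrt k/\alpha)}$. Combining the score with submodular minimization passes the non-adaptive barrier and gives the factor $O(k^{1/3})$ with polynomially many queries.

## References

- S. Bassan, X. Huang, G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.
- L. Ben Efraim, F. Lust-Piquard. Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probab. Theory Related Fields*, 2008.
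- E. Blais. Testing juntas nearly optimally. *STOC*, 2009.
- E. Blais, C. Canonne, T. Eden, A. Levi, D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. *ACM Trans. Comput. Theory*, 2019.
- E. Blais, A. Weinstein, Y. Yoshida. Partially symmetric functions are efficiently isomorphism testable. *SIAM J. Comput.*, 2015.
- S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.
- X. Chen, S. Patel. New lower bounds for adaptive tolerant junta testing. *FOCS*, 2023.
- X. Chen, S. Patel, R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.
- A. De, E. Mossel, J. Neeman. Junta correlation is testable. *FOCS*, 2019.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
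- E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 2004.
- E. Hazan, S. Kale. Online submodular minimization. *J. Mach. Learn. Res.*, 2012.
- P. Ivanisvili, R. van Handel, A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 2020.
- V. Iyer, A. Tal, M. Whitmeyer. Junta distance approximation with sub-exponential queries. *CCC*, 2021.
- S. Khot, D. Minzer, M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.*, 2018.
- F. Koriche, L. Bounia. Learning global probabilistic explanations. arXiv:2611.29493, 2026.
- L. Lovász. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 1983.
- S. Nadimpalli, S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. *STOC*, 2024.
- R. Pallavoor, S. Raskhodnikova, E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Struct. Algorithms*, 2022.
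- M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.
- Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- A. Tal, W. Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

# Appendix

Appendix A discusses related work. Appendices B–D prove Propositions 2–4. Appendices E–G prove Theorems 1–3.

## A Extended Related Work

In property testing, $v$ is known as set influence. Its subadditivity and the random grouping of features go back to Fischer et al. (2004). Versions of Proposition 2 appear in Blais (2009) and Blais et al. (2015). We reprove it for general product spaces.

Blais et al. (2019) introduced submodular minimization to junta testing, in order to separate functions close to $k$-juntas from functions far from $O(k)$-juntas. Step 2 of Algorithm 2 follows their approach, implemented by subgradient descent as in Hazan & Kale (2012). Adding up the values of single excess features after that step would give an adaptive factor $O(\sqrt k)$. For general submodular functions, a square-root loss is essentially unavoidable under a cardinality lower bound (Svitkina & Fleischer, 2011). Our improvement comes from Proposition 4, which also uses the discreteness of the labels.

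Lemma 1 below is a variant of the robust Talagrand inequality of Khot et al. (2018). Its proof uses the standard semigroup method (Ben Efraim & Lust-Piquard, 2008; Ivanisvili et al., 2020). Pallavoor et al. (2022) used directed robust isoperimetry to approximate the distance to monotonicity. Nadimpalli & Patel (2024) used low-degree polynomials to build local estimators with additive error. The new step is the score of Definition 1, in which the savings from isoperimetry and from polynomial approximation multiply.

Chen & Patel (2023) prove adaptive lower bounds for small additive gaps, and Tal & Yuan (2026) study quantum queries. Koriche & Bounia (2026) give fixed-parameter algorithms for global explanations.

## B Proof of Proposition 2

The groups that meet an optimal set $J$ number at most $k$, and their union contains $J$. Monotonicity gives $\mathrm{opt}_k(f')\le\mathrm{opt}_k(f)$.

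For the other direction we use the polymatroid min–max theorem of Edmonds (1970). If $v$ is monotone and submodular with $v(\emptyset)=0$, and $\lambda\ge0$, then
$$\min_J\big(v(\bar J)+\lambda|J|\big)=\max\big\{y([n]):\ y\in[0,\lambda]^n,\ y(S)\le v(S)\text{ for all }S\big\},$$
where $y(S)=\sum_{i\in S}y_i$. Let $\delta=\mathrm{opt}_k(f)$, which we may assume is positive. Put $K=80k$ and $\lambda=\delta/(2K)$, and let $W$ be the common value of the two sides. Below, $I$ denotes any union of at most $k$ groups.

**Case $W<\delta/2$.** A minimizer $J$ has $|J|<K$ and $v(\bar J)<\delta/2$. Its elements fall into distinct groups with probability at least $1-\binom K2/(5K^2)\ge0.9$. In that event $|I\cap J|\le k$ for every $I$. Subadditivity gives
$$\delta\le v(\overline{I\cap J})\le v(\bar I)+v(\bar J),$$
so $v(\bar I)>\delta/2$.

**Case $W\ge\delta/2$.** Let $y$ be a maximizer, and let $Y_j$ be its weight on group $j$. Since $\lambda\le W/K$,
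$$\mathbb E\sum_jY_j^2\le\frac{W^2}{5K^2}+\lambda W\le\frac{2W^2}{K}.$$
By Markov's inequality, $\sum_jY_j^2\le20W^2/K$ with probability at least $0.9$. In that event, Cauchy–Schwarz gives $y(I)\le W\sqrt{20k/K}=W/2$ for every $I$. Hence $v(\bar I)\ge y(\bar I)\ge W/2\ge\delta/4$. ∎

## C Proof of Proposition 3

**Lemma 1.** *In the setting of Definition 1, $\mathrm{Cov}(w,g)\le2\sqrt{\mathbb E\kappa\cdot\mathbb Es}$.*

*Proof.* For $\rho\in(0,1)$, let $g_\rho=\sum_S\rho^{|S|}\hat g(S)\chi_S$. Equivalently, $g_\rho(\omega)=\mathbb E_\xi\, g(\omega\xi)$, where the signs $\xi_i$ are independent with mean $\rho$ and the product is coordinatewise. The variables $\phi_i=(\xi_i-\rho)/\sqrt{1-\rho^2}$ are orthonormal. Checking on each character gives
$$\Delta_ig_\rho(\omega)=\frac{2\rho}{\sqrt{1-\rho^2}}\;\mathbb E_\xi\big[g(\omega\xi)\phi_i\big].$$
By Bessel's inequality, the vector $(\Delta_ig_\rho(\omega))_i$ has Euclidean norm at most $2\rho/\sqrt{1-\rho^2}$ at every $\omega$. Define
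$$h=\sum_{S\ne\emptyset}\frac{\hat g(S)}{|S|}\chi_S=\int_0^1(g_\rho-\mathbb Eg)\,\frac{d\rho}{\rho}.$$
Since $\int_0^12\,d\rho/\sqrt{1-\rho^2}=\pi$, the triangle inequality gives $\sum_i(\Delta_ih(\omega))^2\le\pi^2$ at every $\omega$.

By (1) and Cauchy–Schwarz,
$$4\,\mathrm{Cov}(w,g)=\mathbb E\sum_i\Delta_iw\,\Delta_ih\le\sqrt{\mathbb E\kappa}\;\Big(\mathbb E\sum_i\big(s(\omega)+s(\omega^{\oplus i})\big)(\Delta_ih(\omega))^2\Big)^{1/2}.$$
Terms whose denominator in $\kappa$ vanishes have $\Delta_iw=0$ and contribute nothing. The quantity $(\Delta_ih)^2$ is unchanged by flipping coordinate $i$. The last expectation therefore equals $2\,\mathbb E\big[s\sum_i(\Delta_ih)^2\big]\le2\pi^2\,\mathbb Es$. Finally, $\sqrt2\,\pi/4<2$. ∎

**Proof of part 1.** Using $|g-\mathbb Eg|\le2$, Lemma 1 and the AM–GM inequality,
$$\mathrm{Var}(g)=\mathrm{Cov}(g-w,g)+\mathrm{Cov}(w,g)\le2\,\mathbb E|w-g|+\sqrt\tau\Big(\mathbb E\kappa+\frac{\mathbb Es}\tau\Big)\le2\sqrt\tau\;\mathbb Em.$$

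**Proof of part 2.** Negating $g$ negates $u$ and $w$ and preserves $m$. We may therefore assume $p=\Pr[g=-1]\le1/2$, so that $\mathrm{Var}(g)=4p(1-p)\ge2p$.

Because $\tilde q(\emptyset)=1$, the multipliers map $g-1$ to $u-1$. By Parseval and (4),
$$\mathbb E(u-1)^2\le2\,\mathbb E(g-1)^2=8p.$$
The event $Z=\{w\ne1\}=\{u<1/2\}$ thus has probability at most $32p$. We bound the three terms of $m$ in turn.

- We have $w=g$ outside $Z\cup\{g=-1\}$. Hence $\mathbb E|w-g|\le2\cdot33p=66p$.
- An edge $\{\omega,\omega^{\oplus i}\}$ contributes equally to $\kappa$ at its two endpoints. It contributes zero unless one endpoint lies in $Z$. Hence $\mathbb E\kappa\le2\,\mathbb E[\mathbf 1_Z\,\kappa]\le64p$.
- The map $u\mapsto\mathrm{clip}(2u)$ is $2$-Lipschitz. By (1) and (4), $\mathbb Es\le16\sum_S|S|\,\mathbb E[\tilde q(S)^2]\,\hat g(S)^2\le16\tau\,\mathrm{Var}(g)$.

In total, $\mathbb Em\le130p+16\,\mathrm{Var}(g)\le81\,\mathrm{Var}(g)$. ∎

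## D Proof of Proposition 4

We first treat Boolean functions on a cube, and then pass to general $f$. For $g:\{\pm1\}^N\to\{\pm1\}$ and $B\subseteq[N]$, put
$$V_B(g)=\mathbb E\,\mathrm{Var}(g\mid\omega_{\bar B})=2\Pr[g(\omega)\ne g(\omega')],$$
where $\omega'$ is $\omega$ with the coordinates in $B$ resampled.

**Lemma 2.** *Let $1\le r\le N$, $L\ge0$, $\tau=1+r/(2L+1)^2$ and $R=\lceil4N(3N/r)^{2L}\rceil$. From at most $(N+1)^2(RL+1)$ non-adaptive queries to $g$, one can compute, for every $B$ of size $r$, a random number $m_B\in[0,7r]$ with*
$$\frac{V_B(g)}{2\sqrt\tau}\le\mathbb E\,m_B\le81\,V_B(g).$$

*Proof.* **The polynomial.** Let $C_j$ be the Chebyshev polynomials, defined by $C_j(\cos\theta)=\cos j\theta$. Put
$$q(a)=\frac{1+2\sum_{j=1}^LC_j(a)}{2L+1}=\sum_{\ell=0}^Lc_\ell\, a^\ell.$$
Then $q(1)=1$, and $|q|\le1$ on $[-1,1]$. The recurrence $C_{j+1}=2aC_j-C_{j-1}$ shows that the absolute values of the coefficients of $C_j$ sum to at most $3^j$. Hence $\sum_\ell|c_\ell|\le3^L$. The Dirichlet kernel identity reads
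$$q(\cos2\theta)=\frac{\sin((2L+1)\theta)}{(2L+1)\sin\theta}.$$
Taking $\sin^2\theta=j/r$, we get
$$j\;q(1-2j/r)^2\le\frac r{(2L+1)^2}\qquad(0\le j\le r).\tag{6}$$

**The multipliers.** Draw $R$ independent uniform sequences $(i_1,\dots,i_L)\in[N]^L$. For each $B$ of size $r$, define
$$u_B(\omega)=g(\omega)+\frac1R\sum_{\text{sequences}}\ \sum_{\ell=1}^Lc_\ell\Big(\frac Nr\Big)^{\ell}\mathbf 1[i_1,\dots,i_\ell\in B]\,\big(g(\omega^{\oplus i_1\cdots\oplus i_\ell})-g(\omega)\big).$$
Only flips inside $B$ contribute. On each subcube obtained by fixing $\omega_{\bar B}$, the map $g\mapsto u_B$ therefore multiplies $\chi_S$, for $S\subseteq B$, by a random number $\tilde q(S)$. Clearly $\tilde q(\emptyset)=1$.

Flipping a uniform coordinate of $B$ multiplies $\chi_S$ by $a=1-2|S|/r$ on average. Thus
$$\mathbb E\,\tilde q(S)=1+\sum_{\ell\ge1}c_\ell(a^\ell-1)=q(a).$$
The number $\tilde q(S)-1$ is an average of $R$ independent terms, each of absolute value at most $2(3N/r)^L$. Its variance is therefore at most $1/N$, and $\mathbb E\,\tilde q(S)^2\le q(a)^2+1/N$. Together with (6), this proves (4).

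**The score.** Draw a uniform $\omega$. Let $m_B$ be the local score at $\omega$ of $w=\mathrm{clip}(2u_B)$, computed within the subcube through $\omega$ whose free coordinates are $B$. Averaging Proposition 3 over subcubes gives the claimed bounds.

To evaluate $m_B$, we need $u_B$ only within Hamming distance two of $\omega$. There are at most $(N+1)^2$ such points. We query each of them and its $RL$ shifts by prefixes of the sequences. This query set does not depend on $B$. ∎

**From $f$ to a cube.** Let $\psi:[n]\to\{0,1,\dots,N\}$. Draw $\mathbf x,\mathbf z\sim\mathcal D$ and a uniformly random map $\sigma:[c]\to\{\pm1\}$, all independently. Define $g(\omega)=\sigma(f(\mathbf y(\omega)))$, where
$$\mathbf y(\omega)_i=\begin{cases}\mathbf z_i&\text{if }\psi(i)\ne0\text{ and }\omega_{\psi(i)}=-1,\\ \mathbf x_i&\text{otherwise.}\end{cases}$$
Suppose $\omega$ and $\omega'$ differ exactly on $A$. Then $\mathbf y(\omega)\sim\mathcal D$, and $\mathbf y(\omega')$ is obtained from it by independently resampling $\psi^{-1}(A)$. Distinct labels receive distinct signs with probability $1/2$. It follows that $\mathbb E\,V_B(g)=\mathbb E_A\,v(\psi^{-1}(A))$, where $A$ is a uniform subset of $B$. By the block form of (3),
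$$\tfrac12v(\psi^{-1}(B))\le\mathbb E\,V_B(g)\le v(\psi^{-1}(B)).\tag{7}$$

**The first family.** Take $N=2k$ and $r=k$, and let $\psi:[n]\to[2k]$ be uniformly random. For $|J|\le k$, let $B(J)$ consist of the $k$ smallest elements of $[2k]\setminus\psi(J)$. Conditionally on $\psi|_J$, the set $\psi^{-1}(B(J))$ is a uniform subset of $\bar J$. By (3) and (7),
$$\tfrac14v(\bar J)\le\mathbb E\,V_{B(J)}(g)\le v(\bar J).$$
We use $m_{B(J)}$ as the sample for $S=\bar J$.

**The second family.** Let $\psi$ map the given $N$ features bijectively to $[N]$ and all other features to $0$. We use $m_{\psi(S)}$ as the sample for $S$.

**Averaging.** In both cases, one run of Lemma 2 gives a sample in $[0,7r]$ for every $S$ in the family. Its mean $\mu_S$ satisfies
$$\frac{v(S)}{8\sqrt\tau}\le\mu_S\le81\,v(S).$$
Let $\hat v(S)$ be the average over $H$ runs, with all random choices made afresh in each run. A sample has variance at most $7r\mu_S$, so Bernstein's inequality gives
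$$\Pr\big[|\hat v(S)-\mu_S|>\mu_S/2+\varepsilon\big]\le2\exp\big(-H\varepsilon/(35r)\big).$$
For a family of $M$ sets, take $H=\lceil35r\ln(200M)/\varepsilon\rceil$. A union bound then gives (5) with probability at least $0.99$.

For the first family, $M\le(n+1)^k$ and $R=8k\cdot36^L$. For the second, $M\le2^N$ and $R\le4N(3N)^{2L}$. The total of $H(N+1)^2(RL+1)$ queries is within the stated bound in each case. ∎

## E Proof of Theorem 1

The conclusions of Propositions 2 and 4 hold together with probability at least $0.89$. Assume that they do, and let $v$ be the value function of the grouped function $f'$.

**Completeness.** If $\mathrm{dist}_k(f)\le\varepsilon$, then $\mathrm{opt}_k(f')\le2\varepsilon$ by (2) and Proposition 2. By (5), an optimal $J$ has $\hat v(\bar J)\le245\varepsilon$, so the algorithm accepts.

**Soundness.** By (5),
$$\hat v(S)\le245\varepsilon\quad\Longrightarrow\quad v(S)\le4000\sqrt\tau\,\varepsilon\le4000\Big(1+\frac{\sqrt r}{2L+1}\Big)\varepsilon.\tag{8}$$
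Our choice of $L$ gives $2L+1\ge\alpha_0\sqrt k/\alpha$. If the algorithm accepts, then
$$\mathrm{dist}_k(f)\le4\,\mathrm{opt}_k(f')\le16000\,(1+\alpha/\alpha_0)\,\varepsilon\le\alpha\varepsilon.$$

**Queries.** Grouping makes no queries and leaves $O(k^2)$ features. The bound follows from Proposition 4(1). ∎

## F Proof of Theorem 2

Let $L=\lfloor\sqrt k/(50\alpha)\rfloor$. The hypothesis gives $L\ge1$ and $k\ge2500$. Choose a uniformly random $k$-element set $A\subseteq[2k]$ and a uniformly random function $b:\{\pm1\}^{\bar A}\to\{\pm1\}$. Put $t(\mathbf x)=\sum_{i\in A}\mathbf x_i$. When $|t(\mathbf x)|\ge2L$, define
$$f_{\rm yes}(\mathbf x)=b(\mathbf x_{\bar A}),\qquad f_{\rm no}(\mathbf x)=b(\mathbf x_{\bar A})\,\mathrm{sign}(t(\mathbf x)).$$
When $|t(\mathbf x)|<2L$, let both functions equal $1$.

**The distances.** The band $|t|<2L$ contains at most $2L$ attainable values of $t$, each of probability at most $1/\sqrt k$. Its probability $\beta$ is thus at most $2L/\sqrt k\le\varepsilon\le1/25$. In particular, $\mathrm{dist}_k(f_{\rm yes})\le\varepsilon$.

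Fix $i\in\bar A$. The $2^{k-1}$ edges of $\{\pm1\}^{\bar A}$ in direction $i$ are disjoint. By Chebyshev's inequality, $b$ changes sign on at least a third of them except with probability $18\cdot2^{-k}$. With probability at least $0.99$ this holds for all $i\in\bar A$. The value function of $f_{\rm no}$ then satisfies
$$v(\{i\})\ge\frac{1-\beta}6\ge0.16\quad(i\in\bar A),\qquad v(A)\ge2\Big(\frac{1-\beta}2\Big)^2\ge0.16.$$
A set $J$ of size at most $k$ either omits some $i\in\bar A$ or equals $\bar A$. By monotonicity and (2), $\mathrm{dist}_k(f_{\rm no})\ge0.08>\alpha\varepsilon$. A tester must therefore accept the two random functions with probabilities that differ by more than $0.3$.

**Indistinguishability.** Fix the tester's coins, and hence its $Q$ queries. Call $A$ *bad* if two queries agree on $\bar A$ while one has $t\ge2L$ and the other has $t\le-2L$. Two such queries differ in at least $2L$ coordinates, all of which lie in $A$. For a fixed pair, this has probability at most $2^{-2L}$. So $A$ is bad with probability at most $Q^24^{-L}/2$.

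Suppose $A$ is not bad. Among the queries outside the band, those with a given value of $\mathbf x_{\bar A}$ all have the same sign of $t$. Multiplying $b(\mathbf x_{\bar A})$ by that sign preserves the law of $b$. The answers therefore have the same distribution under $f_{\rm yes}$ and $f_{\rm no}$.

It follows that $Q^24^{-L}/2>0.3$, and so $Q\ge2^{L-1}$. ∎

## G Proof of Theorem 3

**Lemma 3.** *Suppose $f$ has $N$ features and $\lambda\in[0,1]$. With $O(N^3/\varepsilon^2)$ adaptive queries, one can find a set $J$ that, with probability at least $0.99$, minimizes $v(\bar J)+\lambda|J|$ up to additive error $\varepsilon$.*

*Proof.* By Proposition 1, $G(S)=v(S)+\lambda(N-|S|)$ is submodular. We use two standard results.

First, the extension $\tilde G(y)=\int_0^1G(\{i:y_i>\theta\})\,d\theta$ is convex on $[0,1]^N$ and has the same minimum as $G$. If $S_j$ consists of the $j$ largest coordinates of $y$, then the differences $G(S_j)-G(S_{j-1})$, placed in the corresponding coordinates, form a subgradient at $y$ (Edmonds, 1970; Lovász, 1983).

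Second, consider a convex function on a compact convex set of diameter $D$, with unbiased subgradient estimates of norm at most $\Gamma$. After $H$ steps of projected stochastic subgradient descent, the average iterate has expected excess value at most $D\Gamma/\sqrt H$ (Bubeck, 2015, Section 6.1).

To estimate a subgradient, draw $\mathbf x,\mathbf z\sim\mathcal D$ and compute
$$I_j=\mathbf 1\big[f(\mathbf z_{S_j};\mathbf x_{\bar S_j})\ne f(\mathbf x)\big]\qquad(0\le j\le N).$$
This takes $N+1$ queries. The numbers $I_j-I_{j-1}-\lambda$ are unbiased estimates of the differences and have absolute value at most $2$. Thus $D=\sqrt N$ and $\Gamma=2\sqrt N$.

Take $H=\lceil(200N/\varepsilon)^2\rceil$, and let $S$ be the level set of the average iterate at a uniform threshold $\theta$. Then $\mathbb E\,G(S)-\min G\le\varepsilon/100$. By Markov's inequality, $J=\bar S$ has the required property. ∎

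**Proof of the theorem.** Implement Step 2 by Lemma 3. Implement Step 3 with $O(1/\varepsilon^2)$ independent samples, so that it fails with probability at most $0.01$. All randomized steps succeed together with probability at least $0.87$. Assume that they do, and let $v$ be the value function of the grouped function $f'$.

**Completeness.** Suppose $\mathrm{dist}_k(f)\le\varepsilon$. Then some $J^*$ with $|J^*|\le k$ has $v(\overline{J^*})\le2\varepsilon$. The set found in Step 2 satisfies
$$v(\bar J)+\lambda|J|\le3\varepsilon+\lambda k.$$
Hence $|J|\le k+3d$ and $v(\bar J)\le(3+k/d)\varepsilon$, so Step 3 does not reject.

If $|J|\le k$, Step 4 accepts. Otherwise $J\setminus J^*$ contains a set $B$ of size $r=|J|-k$. By monotonicity, $v(B)\le2\varepsilon$. By (5), $\hat v(B)\le245\varepsilon$, and Step 5 accepts.

**Soundness.** Suppose the algorithm accepts. Let $B$ be a set that passes Step 5, or let $B=\emptyset$ if Step 4 accepted. In either case $|J\setminus B|\le k$. Step 3 guarantees $v(\bar J)\le(5+k/d)\varepsilon$ and $|B|\le3d$. By subadditivity and (8),
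$$\mathrm{opt}_k(f')\le v(\bar J)+v(B)\le\Big(4005+\frac kd+\frac{4000\sqrt{3d}}{2L+1}\Big)\varepsilon.$$
Since $\alpha_0/3=28000$, inequality (2) and Proposition 2 give
$$\mathrm{dist}_k(f)\le4\,\mathrm{opt}_k(f')\le\frac{\alpha_0}3\Big(1+\frac kd+\frac{\sqrt d}{2L+1}\Big)\varepsilon.$$
Each of the three terms in parentheses is at most $\alpha/\alpha_0$, by the assumption on $\alpha$ and the choice of $d$ and $L$. Thus $\mathrm{dist}_k(f)\le\alpha\varepsilon$.

**Queries.** The grouped function has $O(k^2)$ features, so Steps 2 and 3 make $O(k^6/\varepsilon^2)$ queries. Since $d\le k$, Step 5 runs only when $|J|\le4k$. It then makes $O(k^5(12k)^{3L}/\varepsilon)$ queries.

If $\alpha\le\alpha_0k$, then $L=\lfloor\sqrt{\alpha_0^3k/\alpha^3}\rfloor$, and otherwise $L=0$. In particular, $L=0$ whenever $\alpha>\alpha_0k^{1/3}$. Both query bounds follow. ∎
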